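# Sparsity of Learned Task Relationships: A Square-Root Law for Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multitask strategy that runs on a learned task graph is decentralized only if that graph is sparse. We show that maximum likelihood delivers sparsity without a penalty and without any assumption on the true graph. Consider $K$ agents with $M$-dimensional tasks drawn from a Gaussian Markov Random Field, and fit a Laplacian to their noisy non-cooperative estimates. For every $\delta>0$, once $M$ exceeds a power of $\log K$, the learned graph and all of its subgraphs have average degree at most $M^{1/2+\delta}e^{O((\log\log K)^2)}$ with high probability. The true graph may be dense, weakly connected or arbitrarily ill-conditioned, and the exponent $1/2$ is optimal. For $M\ge 2K$, an exact identity for the expected number of edges gives an expected average degree of $O(\sqrt{M\log K})$.

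**Index Terms:** Decentralized multitask learning, graph learning, Gaussian Markov Random Field, effective resistance.

## 1. Introduction

In multitask learning, $K$ agents estimate related vectors in $\mathbb R^M$ and cooperate along a graph that records which tasks are similar [3]. When the graph is unknown, its Laplacian can be estimated and inserted into the recursion

$$\mathcal W_i=(I-\mu\,\widehat L\otimes I_M)\,\mathcal W_{i-1}-\mu\,\widehat{\nabla\mathcal J}(\mathcal W_{i-1}),\tag{1}$$

where $\mathcal W_i$ stacks the local models and $\mathcal J$ is the aggregate cost. Each iteration sends two messages per edge of $\widehat L$. The number of learned edges therefore determines whether (1) can run on a large network.

Wan and Vlaski [1] model the tasks as a Gaussian Markov Random Field (GMRF) and obtain $\widehat L$ by pseudo-inverting the covariance of the non-cooperative estimates. Their analysis requires $M\gg K$, and the estimate is generically dense. A decentralized estimator is studied in [2]. An alternative is to maximize the likelihood over all graph Laplacians [4]. This convex program has no tuning parameter and is consistent in symmetrized Stein loss once $M\gg\log K$ [5]. The same holds for the related M-matrix estimator [6, 7].

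Much less is known about the number of edges it selects. Lauritzen, Uhler and Zwiernik [8] give a data-dependent supergraph of the M-matrix estimate. A large $\ell_1$ penalty makes the Laplacian estimate complete [9], which has led to nonconvex penalties [9] and to sparsification after estimation [10]. For a different, least-squares objective, Daitch, Kelner and Spielman [11] obtain $(M+1)K$ edges by a dimension count. No such deterministic bound holds for maximum likelihood (Section 3).

We prove that, with high probability, the maximum likelihood graph has at most

$$K\,M^{1/2+\delta}\,e^{O((\log\log K)^2)}$$

edges, **uniformly over all connected weighted graphs and all noise levels**. In particular, polylogarithmically many features give a consistent estimate with $K^{1+o(1)}$ edges.

The idea is that each learned edge forces an effective resistance to equal an observed squared distance. Resistances have short descriptions, whereas many simultaneous equalities are exponentially unlikely. The main difficulty is that an arbitrary graph has structure at many scales, and this comparison must be made at the right pair of them.

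Our descriptions rest on the flow localization theorem of Schild, Rao and Srivastava [12]. They are an asymmetric variant of the resistance sketches of Jambulapati and Sidford [13]. The exact identity combines Haff's integration by parts [14] with the principle that degrees of freedom count the dimension of the active face [15].

Throughout, $K\ge16$, $\lambda=\log K$ and $Q=I-\mathbf 1\mathbf 1^\top/K$. For a pair $e=\{k,l\}$, the vector $b_e$ has entries $+1$ and $-1$ at $k$ and $l$ and is zero elsewhere. The letter $C$ denotes absolute constants, and $C_\delta$ depends only on $\delta$. We omit integer parts where they do not matter.

## 2. Gaussian Markov Random Field

Let $\Theta=\sum_e a_eb_eb_e^\top$, with $a_e\ge0$, be the Laplacian of a connected graph. Write $z_k$ for the $k$th column of $(\Theta^\dagger)^{1/2}$, and put $z_e=(\Theta^\dagger)^{1/2}b_e$. The effective resistance is $R_e=\|z_e\|^2$, and the energy of a function $h$ is $h^\top\Theta h$. We use the following standard facts [16, 17].

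- $R$ is a metric.
- $\sum_e a_ez_ez_e^\top=Q$. Taking traces gives Foster's identity $\sum_e a_eR_e=K-1$.
- The Schur complement of $\Theta$ onto a subset, called its Kron reduction, is a connected Laplacian with the same resistances. The reduced energy of a function equals the energy of its harmonic extension.

**Assumption 1 (Tasks and estimates).** The $M$ features of the tasks $w_1^o,\dots,w_K^o$ are independent draws from $\mathcal N(0,L^\dagger)$, where $L$ is any connected Laplacian. The non-cooperative estimates are $x_k=w_k^o+\sigma_k\zeta_k$, where $\sigma_k\ge0$ and the $\zeta_k\sim\mathcal N(0,I_M)$ are independent of each other and of the tasks.

This is the steady-state Gaussian approximation of [1, Theorem 1] with isotropic errors, which we take as exact. For the regression model in [1], it gives $\sigma_k^2=\mu\sigma_{v,k}^2/(2-\mu\sigma_{u,k}^2)$.

**Lemma 1 (The estimates form a GMRF).** Up to a common translation, the features of $x_1,\dots,x_K$ are independent draws from $\mathcal N(0,\Theta^\dagger)$ for a connected Laplacian $\Theta$.

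**Proof.** Attach a new node to each agent $k$ through a resistance $\sigma_k^2$, keeping $k$ itself if $\sigma_k=0$. Kron-reduce onto the new nodes. The resulting resistances $b_{kl}^\top L^\dagger b_{kl}+\sigma_k^2+\sigma_l^2$ are the variances of the entries of $x_k-x_l$, and these determine the law up to translation. $\square$

When $\sigma_k\equiv\sigma$, the posterior mean of the tasks is $I-\sigma^2\Theta$ applied to the centered estimates. Thus $\Theta$ is the graph on which one combination step is Bayes optimal.

From now on, $R$ denotes the resistance of $\Theta$, and all balls and diameters refer to $R$. A set is *$\beta$-separated* if its points are at mutual distance at least $\beta$.

**Lemma 2 (Independent noise and long edges).**

1. Suppose $h_1,\dots,h_m$ have disjoint supports and energies at most $1/(2\alpha)$. Then, in law and up to translation, $x_k=x_k'+\sqrt\alpha\sum_p h_p(k)g_p$, where the $g_p\sim\mathcal N(0,I_M)$ are independent of each other and of $x'$.
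2. If the nodes of a connected graph are covered by $N$ sets of diameter at most $\gamma/8$, then $\sum_{e:R_e\ge\gamma}a_e\le 2N/\gamma$.

**Proof.** Each edge meets at most two supports, so $\sum_p t_ph_p$ has energy at most $\|t\|^2/\alpha$. Hence $\Theta^\dagger\succeq\alpha\sum_pQh_ph_p^\top Q$, which proves the first claim.

For the second, choose a node in each set, and let $\Pi$ project onto the span of the differences of their vectors $z_k$. Every $z_e$ is within $2\sqrt{\gamma/8}$ of this span. Hence $\|\Pi z_e\|^2\ge\gamma/2$ when $R_e\ge\gamma$, while $\sum_ea_e\|\Pi z_e\|^2=\operatorname{tr}\Pi\le N$. $\square$

## 3. Laplacian Estimation

Let $D_{kl}=\|x_k-x_l\|^2/M$. The maximum likelihood estimate $\widehat L=\sum_e\widehat a_eb_eb_e^\top$ solves

$$\max_{a\ge0}\ \log{\det}^*\Big(\sum_e a_eb_eb_e^\top\Big)-\sum_e a_eD_e,\tag{2}$$

where all pairs are allowed and $\det^*$ is the determinant on $\mathbf 1^\perp$. Almost surely the solution exists and is unique [5]. Let $\widehat E$ be its edge set and $\widehat R$ its resistance. The optimality conditions are

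$$\widehat R_e\le D_e\ \text{ for all pairs } e,\qquad \widehat R_e=D_e\ \text{ for } e\in\widehat E.\tag{3}$$

We call any connected Laplacian *feasible* if its resistance $\widehat R$ satisfies $\widehat R\le D$. A pair is *tight* for it if equality holds. Section 4 bounds the number of tight pairs of every feasible Laplacian.

Randomness is essential to such a bound. Place the $x_k$ on two regular $(K/2)$-gons centered at the origin in orthogonal planes of $\mathbb R^4$. By symmetry and uniqueness, all pairs joining the polygons receive the same weight, and connectivity makes it positive. This gives at least $K^2/4$ edges.

## 4. Sparsity Analysis

Fix $\delta\in(0,1)$ and put $d=\lceil30/\delta\rceil$ and $\Lambda=M^{1/d}$. Until Theorem 2, we assume that $K$ is large in terms of $\delta$ and that

$$\lambda^{C_\delta}\le M\le K^2 .$$

We write $a\lesssim b$ if $a\le\lambda^{C'}b$ with $C'$ depending only on $\delta$. The constant $C_\delta$ is chosen last, so that $\Lambda^{1/2}$ exceeds every power of $\lambda$ that appears below. A pair has *scale* $r$ if $r$ is a power of two and $r/2<R_e\le r$. At most $K^2$ scales occur.

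We call on three known results.

**Theorem 1 (Localization, rounding and partitions).** For graphs and metrics on at most $K$ points, the following hold.

1. [12] In a connected weighted graph, the matrix with entries $\sqrt{a_ea_f}\,|\langle z_e,z_f\rangle|$ has spectral norm at most $C\lambda^2$.
2. [18] Let edges have costs $c_e\ge0$. Suppose $y\ge0$ sums to at least one across every cut that separates one of some given pairs. Then a forest of cost at most $2\sum_e c_ey_e$ connects all those pairs.
3. [19, 20] For every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ in which each point is *padded* with probability at least $3/4$. A point is padded if its part contains the ball of radius $\Delta/(C\lambda)$ around it.

### 4.1. Near ties are unlikely

**Lemma 3 (Typical data).** With probability at least $1-K^{-3}$, the following event $\mathcal G$ holds.

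(a) For every $u\perp\mathbf 1$ with at most $M/\lambda^2$ nonzero entries,
$$\tfrac12u^\top\Theta^\dagger u\le\tfrac1M\Big\|\sum_ku_kx_k\Big\|^2\le2u^\top\Theta^\dagger u.$$

(b) For all $k,l,l'$, we have $|D_{kl}-D_{kl'}|\le R_{ll'}+\lambda\sqrt{R_{ll'}(R_{kl}+R_{kl'})/M}$.

(c) No feasible Laplacian has distinct tight pairs $kl$ and $k'l'$ with $R_{kk'}+R_{ll'}\le K^{-20}R_{kl}$.

**Proof.** Gaussian covariance concentration and a union bound over supports give (a), with failure probability $e^{-M/C}$. Note that (a) implies $\widehat R\le D\le2R$.

The difference in (b) averages $M$ independent products of two centered Gaussians, with variances $R_{ll'}$ and at most $2(R_{kl}+R_{kl'})$. Its mean is $R_{kl}-R_{kl'}$. Bernstein's inequality gives failure probability $2e^{-\lambda^2/C}$ per triple.

For (c), put $\rho=R_{kk'}+R_{ll'}$ and assume $R_{kk'}\ge\rho/2$. If both pairs are tight, the triangle inequality for $\widehat R$ gives $|\langle u,v\rangle|\le2\rho M$, where
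$$u=(x_k-x_l)-(x_{k'}-x_{l'}),\qquad v=(x_k-x_l)+(x_{k'}-x_{l'}).$$
The entries of $v$ have variance $s_v^2\ge R_{kl}$. In the Kron reduction onto $\{k,k',l,l'\}$, the function $h=\min\{R_{k'\cdot},R_{kk'}\}$ has energy at most $3R_{kk'}$, by Foster's identity. It also satisfies $h(k)-h(l)-h(k')+h(l')=R_{kk'}$. By Cauchy–Schwarz, the entries of $u$ have variance $s_u^2\ge\rho/6$.

The law of $\langle u,v\rangle$ is that of $s_us_v(\theta\chi-(1-\theta)\chi')$, with $\theta\in[0,1]$ and independent $\chi,\chi'\sim\chi_M^2$. Its density is therefore at most $1/(s_us_v)$. Each quadruple has probability at most $10MK^{-10}$, and a union bound finishes the proof. $\square$

The next lemma uses Maurey's empirical approximation and a monotone change of variables, as in the Alexandrov–Bakelman–Pucci method.

**Lemma 4 (Near ties).** Fix vectors $x_l$, $l\in B$, that satisfy (a) on $B$. For $l$ in a subset of $B$, fix numbers $t_l$ and centers $c(l)\in B$ with $R_{l\,c(l)}\le\rho$, using at most $q$ distinct centers. For $g\sim\mathcal N(0,I_M)$, let
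$$\xi_l=\frac{2\sqrt\alpha}{M}\langle g,x_l-x_{c(l)}\rangle+t_l.$$
Suppose
$$\lambda^2q\le s\le M/\lambda^2,\qquad 0<\varepsilon\le\frac{\beta}{\lambda^2}\sqrt{\frac{\alpha}{\rho M}}.\tag{4}$$
Then, with probability at least $1-e^{-s/30}$, the set $\{l:\xi_l\ge\max\xi-\varepsilon\}$ has no $\beta$-separated subset of size $s$.

**Proof.** *Separating the candidates.* Take a random partition with $\Delta=\beta/2$ and discard the unpadded points. Distinct parts are then $\beta_1$-separated, with $\beta_1=\beta/(2C\lambda)$. Among $s$ separated near-maximizers, at least $s_1=s/2$ survive with probability at least $1/2$, and they lie in distinct parts. It therefore suffices to show that, for a fixed partition, the event $\mathcal E$ that $s_1$ parts contain near-maximizers has probability at most $2e^{-s_1/6}$.

Put $v_l=4(x_l-x_{c(l)})/\sqrt{\beta_1M}$, so that $\|v_l\|^2\le V=32\rho/\beta_1$. After rescaling, $\xi_l=\langle g,v_l\rangle+t_l'$ and the tolerance is $\varepsilon_1=2\varepsilon\sqrt{M/(\alpha\beta_1)}$. For large $K$, (4) gives
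$$\varepsilon_1^2V\lambda\le10^{-6}.\tag{5}$$

Take any $s_1$ points from distinct parts. Their Kron reduction has trace at most $2(s_1-1)/\beta_1$, so three quarters of its nonzero eigenvalues are at most $8/\beta_1$. By (a), the centered scatter matrix of their $x_l$ has at least $\frac34(s_1-1)$ eigenvalues of size at least $\beta_1M/16$. Subtracting the centers changes the data matrix by rank at most $q$. Hence $\sum_l(v_l-\bar v)(v_l-\bar v)^\top$ has at least $s_1/2$ eigenvalues of size at least one. Adding points preserves this property.

*A convex potential.* Let $y_p$ be the maximum of $\xi$ on part $p$, let $\eta=s_1\varepsilon_1$, and define
$$\psi(g)=\max\Big\{\sum_p\pi_py_p-\frac\eta2\|\pi\|^2:\ \pi\ge0,\ \sum_p\pi_p=1\Big\}.$$
This function is convex and piecewise quadratic, with finitely many polyhedral pieces. The maximizer has the form $\pi_p=(y_p-\theta)_+/\eta$.

On $\mathcal E$, the support of $\pi$ has size at least $s_1$. Otherwise a near-maximal part has zero weight, so every weight is at most $\varepsilon_1/\eta=1/s_1$, and the weights cannot sum to one.

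Inside each piece, $\nabla\psi$ is a convex combination of the $v_l$. Moreover, $\eta\nabla^2\psi$ is the centered scatter matrix of the maximizing $v_l$ of the parts in the support. Thus $\det(I+\eta\nabla^2\psi)\ge2^{s_1/2}$ almost everywhere on $\mathcal E$.

*Change of variables.* Let $n=\lfloor s_1/(20\lambda)\rfloor$. Sampling from the convex combination shows that $\|\nabla\psi-u\|^2\le V/n$ for some average $u$ of $n$ of the $v_l$. There are at most $K^n$ such averages. For each, set
$$\Phi_u(g)=\max\{\langle g,v-u\rangle:\ v\in\operatorname{conv}(v_l),\ \|v-u\|^2\le V/n\}.$$
This function has mean at most $\sqrt{2V\lambda}$ and Lipschitz constant at most $\sqrt{V/n}$. By (5) and Gaussian concentration, it exceeds $1/(20\varepsilon_1)$ with probability at most $e^{-s_1}$.

Consider the part of $\mathcal E$ where $\|\nabla\psi-u\|^2\le V/n$ and $\Phi_u\le1/(20\varepsilon_1)$. The map $g\mapsto g+\eta(\nabla\psi(g)-u)$ is injective by convexity. On this set, it lowers the logarithm of the Gaussian density by at most
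$$\eta\Phi_u+\frac{\eta^2V}{2n}\le \frac{s_1}{10}.$$
The image has Gaussian measure at most one, so the set has probability at most $2^{-s_1/2}e^{s_1/10}$. Altogether,
$$\mathbb P(\mathcal E)\le e^{s_1/20}\big(e^{-s_1}+2^{-s_1/2}e^{s_1/10}\big)\le2e^{-s_1/6}.\qquad\square$$

**Lemma 5 (Parallel tight pairs).** Let $\Gamma=e^{C(\log\lambda)^2}$. On $\mathcal G$, outside an event of probability $K^{-10}$, the following holds for every feasible Laplacian. For each tight pair $cc'$ of scale $r$, at most $\Gamma$ tight pairs $kl$ of that scale satisfy $R_{kc},R_{lc'}\le r/(M\lambda^{12})$.

**Proof.** Fix a pair $cc'$ of scale $r$ and a radius $\rho=ur/M$ with $u\le\lambda^{-12}$. Let $B$ be the ball of radius $\rho$ around $c'$.

The unit-current potential $\phi(l)=(R_{cc'}+R_{c'l}-R_{cl})/2$ has energy $R_{cc'}$ and is at most $\rho$ on $B$. Thus $h=(\phi-\rho)_+/(R_{cc'}-\rho)$ equals one at $c$, vanishes on $B$, and has energy at most $4/r$. Apply Lemma 2 and condition on $x'$. Then $\xi_l=D_{cc'}-D_{cl}$, $l\in B$, has the form in Lemma 4, with $\alpha=r/8$ and $q=1$.

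Suppose $kl$ is tight, $R_{kc}\le\rho$ and $l\in B$. For every $l'\in B$,
$$D_{cl}-D_{cl'}\le D_{kl}-D_{kl'}+2\sqrt{D_{kc}D_{ll'}}\le\widehat R_{ll'}+6\rho\le10\rho.$$
Condition (4) holds with $\varepsilon=10\rho$, $\beta=u^{1/4}\rho/2$ and $s=\lambda^2$. Except with probability $e^{-\lambda^2/30}$, these endpoints $l$ are therefore covered by $\lambda^2$ balls of radius $\beta$. The same holds for the endpoints $k$.

The tight pairs thus split into at most $\lambda^4$ groups. In each group, both endpoints lie within $u^{5/4}r/M$ of those of any member. Start at $u=\lambda^{-12}$ and repeat, with a union bound over all pairs $cc'$ and all radii used. After $O(\log\lambda)$ rounds, $u\le K^{-21}$, and (c) leaves one pair per group. $\square$

### 4.2. Resistances have short descriptions

**Lemma 6 (Describing inner products).** In any connected graph on the agents, consider $n_1$ pairs $e$ of resistance at most $r_1$ and $n_2$ pairs $f$ of resistance at most $r_2$. All products $\langle z_e,z_f\rangle$ can be described to accuracy $\varepsilon$ with
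$$O\Big(\lambda(n_1+n_2)+\lambda^7\sqrt{n_1r_1\,n_2r_2}\,/\varepsilon\Big)\ \text{bits}.$$

**Proof.** Let $\Pi$ project onto the span of the vectors of the first family. On each edge $e$, put $y_e=a_e\sqrt{r_1}\,\|\Pi z_e\|$. A unit current between a pair of this family sends at most $y_e$ through $e$. Hence $y$ sums to at least one across every cut separating such a pair. Also, $\sum_ey_e^2/a_e\le n_1r_1$. Define $y'$ in the same way for the second family. Theorem 1(1) gives
$$\sum_{e,f}y_ey_f'\,|\langle z_e,z_f\rangle|\le C\lambda^2\sqrt{n_1r_1n_2r_2}.$$
Apply Theorem 1(2) to $y$ and then to $y'$. This yields forests $F_1,F_2$, connecting the pairs of the respective families, with
$$\sum_{e\in F_1,\,f\in F_2}|\langle z_e,z_f\rangle|\le V:=4C\lambda^2\sqrt{n_1r_1n_2r_2}.$$

List the directed edges of each forest along closed tours of its components, so that each edge appears twice. The inner products between the two lists form an array of $\ell_1$ norm at most $4V$. Each required product is, up to sign, the sum of this array over a rectangle. Recording the interval and sign of each pair takes $O(\lambda)$ bits.

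A rectangle is a disjoint union of $O(\lambda^2)$ dyadic rectangles, and each entry belongs to $O(\lambda^2)$ dyadic rectangles. Round each dyadic sum toward zero to a multiple of $\varepsilon/(C\lambda^2)$. The resulting integers have total absolute value $O(\lambda^4V/\varepsilon)$, and each unit takes $O(\lambda)$ bits to record. $\square$

### 4.3. Tight pairs of one scale

Fix a feasible Laplacian and a scale, normalized to $r=1$. Define
$$\rho_i=\Lambda^{1-i},\qquad J_0=d+2,\qquad J=8d+1,$$
so that $\rho_{J_0}=1/(M\Lambda)$ and $\rho_J=M^{-8}$.

Let $F$ be a set of tight pairs of this scale, and call the two agents of a pair *partners*. We say that $F$ is *regular* if it has the following structure.

- **(R1)** Its endpoints have diameter at most $\Lambda$ and split into two sides, with every pair joining the two sides.
- **(R2)** Each side has nested partitions into *cells* of levels $i=0,1,\dots$, with one cell at level $0$. A cell of level $i$ has diameter at most $\rho_i$. It has a representative, which also represents one of its subcells.
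- **(R3)** On each side, the representatives of level $i$ are $\rho_i/(C\lambda)$-separated. For $i\le J$, distinct cells are themselves at least this far apart.
- **(R4)** For $0\le i,j\le J$, consider the products of a level-$i$ cell on side 1 and a level-$j$ cell on side 2. Those that meet $F$ all contain the same number of its pairs, up to $\lesssim$. Likewise, all agents on a side have the same number of partners, up to $\lesssim$.

**Lemma 7 (Regularization).** Every nonempty set $F_0$ of tight pairs of scale $1$ within a set $U_0$ contains a regular $F$ whose endpoint set $U$ satisfies $|F|/|U|\gtrsim|F_0|/|U_0|$.

**Proof.** A random partition with $\Delta=\Lambda$ keeps at least half the pairs inside parts, in expectation. Pass to the densest part and split it randomly into two sides. Next, draw independent partitions with $\Delta=\rho_1,\dots,\rho_J$, and keep the pairs whose endpoints are padded in all of them. For some outcome, a fraction depending only on $J$ survives. The surviving cells are nested, because $\rho_{i+1}<\rho_i/(C\lambda)$.

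Condition (R4) concerns $n=(J+1)^2+2$ ways of grouping the pairs. Label each pair by the sizes of its $n$ groups, rounded down to powers of two. Keep the most common label, which accounts for a fraction $\theta\ge(C\lambda)^{-n}$ of the pairs. Then repeatedly delete any group that retains less than $\theta/(2n)$ of its size before labeling. This removes at most half of the kept pairs and establishes (R4). Discard agents left without partners.

For $i>J$, work upward from singletons on each side. Choose the representatives of level $i$ as a maximal $\rho_i/4$-separated subset of those of level $i+1$, and attach each subcell to the nearest one. These cells refine level $J$, because the level-$J$ cells are separated. For $i\le J$, choose each representative among those of the subcells. $\square$

Let $n_i^1$ and $n_i^2$ count the cells of level $i$ on the two sides, and let $n_i=\max\{n_i^1,n_i^2\}$. Let $N_{ij}$ count the products of levels $(i,j)$ that meet $F$. These counts are nondecreasing in the levels.

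We call $(i,j)$, with $i,j\ge1$, a *block*. Its *weight* is
$$H_{ij}=\sqrt{n_i^1\rho_i\;n_j^2\rho_j}.$$
Given $T\ge0$, a block is *listed* if $i,j\le J$ and $N_{ij}\le T$. Let $H(T)$ be the largest weight of an unlisted block.

**Lemma 8 (Description length bounds tight pairs).** On $\mathcal G$, outside an event of probability $K^{-10}$, the following holds for every feasible Laplacian, scale, regular $F$ and $T\ge0$.

Let $i\ge1$ with $\rho_i\ge K^{-36}$, and let $1\le j\le J$. On one side, let $A_1,\dots,A_m$ be either the representatives of level $i$, viewed as singletons, or, if $i\le J$, the cells of level $i$. Suppose that:

- together they meet at most $\Lambda m$ cells of level $i+1$;
- each has partners in at least $s$ cells of level $j$, where $s\le M/\lambda^2$.

Let $t$ be the level with $\rho_t=\Lambda^{-5}\min\{\rho_i\rho_j,1/M\}$. Then
$$ms\ \lesssim\ T+n_t+\Lambda^3H(T)\sqrt{\frac{M}{\rho_i\rho_j}}.\tag{6}$$

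**Proof.** We may assume $ms\ge\lambda^{3J+4}n_t$, and hence $s\ge\lambda^{3J+4}$. Put
$$\varepsilon=\Lambda^{-2}\sqrt{\rho_i\rho_j/M},\qquad\gamma=\rho_i/(C\lambda),\qquad\beta=\rho_j/(C\lambda).$$

*Step 1: coarsening.* Replace every agent by its representative at level $t$. This preserves the cells of levels $i$ and $j$ and leaves at most $n_t$ agents per side. We keep the names $A_p$ for the reduced sets. By (b) and $\widehat R\le2R$, every coarsened pair of $F$ satisfies
$$D_{kl}-\widehat R_{kl}\le C\rho_t+C\lambda\sqrt{\rho_t/M}\le\varepsilon.$$
Each $A_p$ still has $s$ partners that are $\beta$-separated. Fix such a set of partners.

*Step 2: description.* Write $k_u$ for the level-$u$ representative of $k$, and $\widehat z$ for the embedding of the feasible Laplacian. For remaining agents $k,l$ on sides 1 and 2,
$$\widehat R_{kl}=\widehat R_{kl_0}+\widehat R_{k_0l}-\widehat R_{k_0l_0}-2\sum_{u,v=1}^t\langle\widehat z_{k_u}-\widehat z_{k_{u-1}},\ \widehat z_{l_v}-\widehat z_{l_{v-1}}\rangle .$$
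Here $t=O(\lambda)$ and $\varepsilon\ge K^{-C}$. Record the hierarchy up to level $t$, and record the following to accuracy $\varepsilon/(5t^2)$:

- the first three terms, for all remaining agents;
- for each listed block, the products that meet $F$ and their terms in the sum;
- for each unlisted block, all its terms, using Lemma 6.

Call a pair *admissible* if all its terms are recorded. Every coarsened pair of $F$ is admissible. We obtain numbers $P_{kl}$ such that
$$D_{kl}\ge P_{kl}-\varepsilon\ \text{ on admissible pairs},\qquad D_{kl}\le P_{kl}+2\varepsilon\ \text{ on coarsened pairs of }F.\tag{7}$$
The description has length $b\lesssim n_t+T+\Lambda H(T)/\varepsilon$, which is the right side of (6).

*Step 3: independent noise.* Let $f_p$ be the harmonic extension, under $\Theta$, of the indicator of $A_p$ from $\bigcup_pA_p$ to all agents. These functions are nonnegative and sum to one. Lemma 2(2), applied to the Kron reduction onto $\bigcup_pA_p$, bounds their total energy by $4\Lambda m/\gamma$.

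The functions $h_p=(3f_p-2)_+$ have disjoint supports, and $h_p=1$ on $A_p$. At least half of them have energy at most $72\Lambda/\gamma$. At most $2n_t/s\le m/4$ of the sets $A_p$ have more than half their chosen partners inside the support of $h_p$. This leaves at least $m/4$ indices with low energy and at least $s/2$ partners outside their own support.

Select each of these indices independently with probability $1/2$. A partner lies in at most one support. By Markov's inequality, a selected index keeps at least $s/8$ partners outside all selected supports with probability at least $1/3$. Hence there is an index set $\mathcal S$, with $|\mathcal S|\ge m/24$, each member of which has $s/8$ chosen partners in
$$B=\{\text{remaining agents on the other side}\}\setminus\bigcup_{p\in\mathcal S}\operatorname{supp}h_p.$$
Add $\mathcal S$, the sets $A_p$, the scale and $i,j,s$ to the description.

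*Step 4: probability of a fixed description.* Apply Lemma 2(1) to $(h_p)_{p\in\mathcal S}$ with $\alpha=\gamma/(144\Lambda)$, and condition on $x'$. The vectors in $B$ are now fixed, and we may assume that they satisfy (a). Each $A_p$ is translated rigidly by its own independent vector $\sqrt\alpha\,g_p$.

Let $\mathcal E_p$ be the event that the following hold on $A_p\times B$:

- all $D_{kl}\le2\Lambda$;
- all admissible pairs satisfy the first inequality in (7);
- $s/8$ admissible pairs with $\beta$-separated endpoints in $B$ satisfy the second.

The events $\mathcal E_p$ are conditionally independent. To bound one of them, fix $o\in A_p$ and $o'\in B$. For $k\in A_p$ and $l\in B$,
$$D_{ol}=D_{kl}-D_{ko'}+D_{oo'}+\tfrac2M\langle x_k-x_o,\ x_l-x_{o'}\rangle,$$
and the last term does not depend on $g_p$. Round all $D_{ko'}$ to multiples of $\varepsilon$, which gives at most $K^{C|A_p|}$ possibilities.

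Fix one possibility. Substitute it and $P_{kl}$ into the right side, and let $\theta_l$ be the maximum over $k\in A_p$ with $kl$ admissible. On $\mathcal E_p$, we have $D_{ol}\ge\theta_l-3\varepsilon$ wherever $\theta_l$ is defined. We also have $D_{ol}\le\theta_l+4\varepsilon$ on a $\beta$-separated set $Y$ of size $s/8$.

Let $q_u$ be the size of a maximal $\beta\Lambda^u$-separated subset of $Y$. Then $q_0=s/8$ and $q_{J+1}=1$. Hence there is a first $u\le J$ with $q_{u+1}\le q_u/\lambda^3$, and it satisfies $q_u\ge s/(8\lambda^{3J})$.

Use the $q_{u+1}$ points as centers $c$, and round each $D_{oc}$ to a multiple $\widetilde D_{oc}$ of $\varepsilon$. Given $u$ and $q_u$, there are at most $e^{Cq_u/\lambda^2}$ choices of centers and rounded values. For every $l$ with $\theta_l$ defined and within $\beta\Lambda^{u+1}$ of a center, let $c(l)$ be the nearest center and put
$$\xi_l=D_{o\,c(l)}-D_{ol}+\theta_l-\widetilde D_{o\,c(l)} .$$
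This has the form in Lemma 4. It is at most $4\varepsilon$ everywhere and at least $-5\varepsilon$ on $Y$. Condition (4) holds for $q_u$ points, with tolerance $9\varepsilon$, separation $\beta\Lambda^u$ and radius $\beta\Lambda^{u+1}$. Summing over all choices gives
$$\mathbb P(\mathcal E_p\mid x')\le K^{C|A_p|}\exp(-s/\lambda^{3J+1}).$$

Finally, $\sum_p|A_p|\le b$. A description of length $b$ with $|\mathcal S|s\ge\lambda^{3J+3}b$ is therefore realized on $\mathcal G$ with probability at most $e^{C\lambda b-\lambda^2b}$. The sum of this bound over all binary strings is below $K^{-10}$. Outside that event, $ms\le24\lambda^{3J+3}b$, which proves (6). $\square$

It remains to find levels at which (6) rules out a dense set of pairs.

**Lemma 9 (One scale).** Let $s_\star=\sqrt M\Lambda^{14}$. When the conclusions of Lemmas 3, 5 and 8 hold, every set $U_0$ contains at most $\Gamma s_\star|U_0|$ tight pairs of any one scale.

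**Proof.** Otherwise Lemma 7 gives a regular $F$ with $|F|\gtrsim\Gamma s_\star|U|$. By Lemma 5, a product of two cells of level $J_0$ contains at most $\Gamma$ pairs. Together with (R4), this has two consequences:

- every agent has partners in $\gtrsim s_\star$ cells of level $J_0$;
- blocks with $i,j\ge J_0$ are unlisted whenever $T\le T_0:=s_\star|U|/\Lambda$.

*Step 1: using single agents.* We claim that, for every $T\ge0$ and every level $u\ge1$ with $\rho_u\ge K^{-34}$,
$$n_u\le\Lambda^{-10}\Big(\frac T{\sqrt M}+H(T)\sqrt{\frac M{\rho_u}}\Big).\tag{8}$$
Choose $i\ge u$ to maximize $n_i\sqrt{\rho_i}$. Then $\rho_i\ge\rho_u/K^2$. Apply Lemma 8 to the representatives on a side attaining $n_i$, with $j=J_0$ and $s_\star\lesssim s\le s_\star$.

Here $\rho_t=\rho_i/(M\Lambda^6)$, so maximality gives $n_t\le n_i\sqrt M\Lambda^3$. This term is absorbed by the left side of (6), leaving
$$n_i\sqrt M\Lambda^{14}\lesssim T+\Lambda^{7/2}H(T)M/\sqrt{\rho_i}.$$
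Since $n_u\le n_i\sqrt{\rho_i/\rho_u}$, this proves (8).

*Step 2: locating the heaviest unlisted block.* Let $G=\max_{i\ge1}n_i\sqrt{\rho_i}$. It is attained at a level with $\rho_i\ge K^{-2}$, so (8) with $T=0$ gives $H(0)\ge\Lambda^{10}G/\sqrt M$.

Raising both levels of a block to at least $J_0$ reduces its weight by a factor of at most $M\Lambda$. Hence $H(T)\ge GM^{-3/2}$ for $T\le T_0$. A block with a level above $J$ has weight at most $GM^{-2}$.

Thus, for $T\le T_0$, the weight $H(T)$ is attained at a block with $i,j\le J$ and $N_{ij}>T$. For such a block, let $n_+$ and $n_-$ be the larger and smaller of $n_i^1$ and $n_j^2$. Put $\bar n=\sqrt{n_+n_-}$, so that $H(T)=\bar n\sqrt{\rho_i\rho_j}$.

*Step 3: using cells.* By symmetry, suppose $n_+=n_i^1$. The block $(i+1,j)$ is unlisted, so maximality gives $n_{i+1}^1\le\Lambda n_+$. By (R4), each level-$i$ cell on side 1 has partners in $\gtrsim N_{ij}/n_+$ cells of level $j$. Lemma 8 therefore applies to these cells, with $s$ capped at $M/\lambda^2$.

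Let $n_*$ be the value of $n_u$ at the level with $\rho_u=1/(M\Lambda^5)$. In (6), either $n_t=n_*$ or $\rho_t=\rho_i\rho_j/\Lambda^5$. In the second case, (8) gives $n_t\le T+\sqrt M\,\bar n$. Hence, for a fixed power $\omega$ of $\lambda$,
$$\min\{N_{ij},\,Mn_+\}\le\frac\omega3\Big(T+n_*+\Lambda^3\sqrt M\,\bar n\Big).\tag{9}$$

*Step 4: descent.* Call $T>0$ a *gap* if no $N_{ij}$ with $1\le i,j\le J$ lies in $(T,\omega T]$. There are only $J^2$ such counts, so every interval $[y/\Lambda,y]$ contains a gap. Call a gap $T\le T_0$ *good* if $n_*\le T$ and some heaviest unlisted block satisfies $\Lambda^3\sqrt M\,\bar n\le T$. Every gap in $[T_0/\Lambda,T_0]$ is good, since all cell counts are at most $|U|$.

Let $T$ be good, with block $(i,j)$, and choose a gap $T'\in[T/\Lambda^2,T/\Lambda]$. We show that $T'$ is good.

Since $N_{ij}>\omega T$, inequality (9) forces $Mn_+\le\omega T$. Thus $H(T)\le n_+\le\Lambda T/M$, and (8) gives
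$$n_*\le\Lambda^{-10}\big(T/\sqrt M+\Lambda^{7/2}T\big)\le T'.$$

Let $(i',j')$ attain $H(T')$. If $i'\ge i$ and $j'\ge j$, that block was already unlisted at $T$, and we may take $(i',j')=(i,j)$. Otherwise one of its levels is smaller than the corresponding level of $(i,j)$. In both cases, its smaller count satisfies
$$n_-'\le n_+\le\Lambda^3T'/M.$$
Applying (8) with $T'$ at the level of its larger count gives
$$n_+'\le\Lambda^{-10}\big(T'/\sqrt M+\sqrt M\,\bar n'\big).$$
Multiply these two inequalities and put $y=\sqrt M\,\bar n'/T'$. We obtain $y^2\le\Lambda^{-7}(M^{-1/2}+y)$, so $y\le\Lambda^{-3}$ and $T'$ is good.

Iterating produces arbitrarily small good gaps. This contradicts $n_*\ge1$. $\square$

### 4.4. The square-root law

**Theorem 2 (Sparsity of the learned graph).** For every $\delta\in(0,1)$, there is a constant $C_\delta$ with the following property. Suppose Assumption 1 holds and $M\ge(\log K)^{C_\delta}$. With probability at least $1-K^{-2}$, every set $U$ of agents contains at most
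$$|U|\;M^{1/2+\delta}\,\exp\!\big(C_\delta(\log\log K)^2\big)\tag{10}$$
edges of $\widehat L$. The same bound holds simultaneously for the tight pairs of every feasible Laplacian.

**Proof.** The claim is trivial if $M>K^2$. It is also trivial, after enlarging $C_\delta$, if $K$ is bounded in terms of $\delta$. Otherwise, assume the conclusions of Lemmas 3, 5 and 8. We must sum Lemma 9 over all scales.

For each integer $u$, let $\mathcal P_u$ partition $U$ into the connected components of the relation $R_{kl}\le2^u$. Put $v=\lceil22\log_2K\rceil$. A pair of scale $2^u$ lies within a part of $\mathcal P_u$ and joins two different parts of $\mathcal P_{u-v}$. The latter parts have diameter at most $2^uK^{-21}$. By Lemma 3(c), at most one tight pair of this scale joins any two of them.

Remove from each part of $\mathcal P_u$ its largest subpart in $\mathcal P_{u-v}$, and call the remaining set $U_u$. At most $|U_u|$ tight pairs of scale $2^u$ touch a removed subpart. By Lemma 9, this scale contributes at most $(\Gamma s_\star+1)|U_u|$ pairs in total.

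If $k\in U_u$, the part containing $k$ at least doubles between $\mathcal P_{u-v}$ and $\mathcal P_u$. This happens at most $\log_2K$ times for each residue of $u$ modulo $v$. Hence $\sum_u|U_u|\le v|U|\log_2K$. Since $s_\star\le M^{1/2+\delta}$, this proves (10). $\square$

The bound does not involve $\operatorname{tr}(L^\dagger)$, $\|L\|$ or the stepsize, all of which enter the error bounds of [1]. Poor connectivity and unbalanced weights cannot raise the communication cost of (1) above (10).

Because (10) holds for every subset, the agents can be ordered so that each has at most $2M^{1/2+\delta}e^{C_\delta(\log\log K)^2}$ earlier neighbors. Hubs remain possible, since the theorem does not bound the largest degree.

The estimator is unmodified, so it keeps its known accuracy. By Lemma 1 and [5], its symmetrized Stein loss per agent, relative to $\Theta$, is $O(\sqrt{\log K/M})$ with high probability.

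## 5. Exact Count and Tightness

In the regime $M\gg K$ of [1], a separate argument removes the factor $M^\delta$ from the expected total.

**Theorem 3 (Expected number of edges).** Let Assumption 1 hold, and let $\widehat\Sigma=QXX^\top Q/M$, where $X$ has rows $x_k^\top$. For $M\ge K+1$,
$$2\,\mathbb E|\widehat E|=M\,\mathbb E\operatorname{tr}(\Theta\widehat L^\dagger)-(M-K)\,\mathbb E\operatorname{tr}(\widehat\Sigma^\dagger\widehat L^\dagger).\tag{11}$$
For $M\ge2K$, it follows that $\mathbb E|\widehat E|\le CK\sqrt{M\log K}$.

**Proof.** Work on $\mathbf 1^\perp$, and put $S=\Theta^{1/2}\widehat\Sigma\,\Theta^{1/2}$ and $P=\Theta^{-1/2}\widehat L\,\Theta^{-1/2}$. Conditions (3) and Foster's identity give $\operatorname{tr}(PS)=K-1$ and $\operatorname{tr}P^{-1}\le\operatorname{tr}S$. Optimality at two inputs gives
$$\operatorname{tr}[(P-P')(P'^{-1}-P^{-1})]\le\operatorname{tr}[(P-P')(S'-S)].$$
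Together these show that $S\mapsto P^{-1}$ is locally Lipschitz on the positive definite cone.

The regions on which $\widehat E$ is constant are semialgebraic, so almost every $S$ is interior to one. There $P$ lies in $\mathcal V=\operatorname{span}\{z_ez_e^\top:e\in\widehat E\}$, and $P^{-1}-S\perp\mathcal V$. The derivative of $S\mapsto P^{-1}$ is therefore the projection onto $P^{-1}\mathcal VP^{-1}$ along $\mathcal V^\perp$. Its trace is $|\widehat E|$.

The density of $S$ is proportional to $(\det S)^{(M-K)/2}e^{-M\operatorname{tr}S/2}$. Integration by parts gives
$$2\,\mathbb E|\widehat E|=\mathbb E\operatorname{tr}(P^{-1}Y),\qquad Y=MI-(M-K)S^{-1},$$
which is (11). To justify it, use smooth cutoffs in $\log\det S$ and $\operatorname{tr}S$. Their contributions vanish in the limit because $\mathbb E[\operatorname{tr}S\,\|S^{-1}\|]<\infty$.

Write $P^{-1}=2I-P+\Delta$, where $\Delta=P+P^{-1}-2I\succeq0$. Using $Y\preceq MI$, $\mathbb EY=0$ and $\mathbb E\operatorname{tr}P^{-1}\le K-1$, we obtain
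$$2\,\mathbb E|\widehat E|\le(M-K)\,\mathbb E\operatorname{tr}(PS^{-1})-M(K-1)=M\,\mathbb E\sum_e\widehat a_eD_e(Z_e-1),$$
where
$$Z_e=\frac{M-K}{M}\cdot\frac{z_e^\top S^{-1}z_e}{z_e^\top Sz_e}.$$
Each $Z_e$ is a product of two variables with the laws of $M/\chi_M^2$ and $(M-K)/\chi^2_{M-K+2}$. For $M\ge2K$ and large $K$, Hölder's inequality and chi-square moments bound the $L^{2\lambda}$ norm of $Z_e-1$ by $C\sqrt{\lambda/M}$. Hence $\mathbb E\max_e|Z_e-1|\le C\sqrt{\lambda/M}$. The weights $\widehat a_eD_e$ are nonnegative and sum to $K-1$, which gives the bound. Bounded $K$ is covered by enlarging $C$. $\square$

**Theorem 4 (The exponent is optimal).** Let $L$ be a complete graph with equal weights, let all $\sigma_k$ be equal, and let $M\ge C\log K$. With probability at least $1-K^{-2}$,
$$|\widehat E|\ge C^{-1}K\min\big\{K,\sqrt{M/\log K}\big\}.$$

**Proof.** Rescale so that $\Theta=Q$ and $R_e=2$. With the stated probability, $|D_e/2-1|\le\varepsilon$ for all pairs, where $\varepsilon=O(\sqrt{\lambda/M})$ and $\varepsilon\le1/200$. By (3) and Foster's identity,
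$$\operatorname{tr}\widehat L^\dagger\le(1+\varepsilon)(K-1),\qquad\frac{K-1}{1+\varepsilon}\le\operatorname{tr}\widehat L\le\frac{K-1}{1-\varepsilon}.$$
Thus $B=\widehat L+\mathbf 1\mathbf 1^\top/K$ satisfies $\operatorname{tr}(B+B^{-1}-2I)\le3\varepsilon K$.

For $y>0$ and $|z|\le1/2$, we have $z(y-1)\le y+y^{-1}-2+z^2$. Applying this in an eigenbasis of $B$ shows that every symmetric $Z$ with $\|Z\|\le1/2$ satisfies
$$\operatorname{tr}[Z(B-I)]\le3\varepsilon K+\|Z\|_F^2 .$$

First take $Z$ diagonal, equal to $1/2$ at agents of weighted degree above $2$ and zero elsewhere. This shows that their degrees sum to at most $24\varepsilon K$. The edges among the other agents therefore have total weight at least $K/3$.

Next take $Z$ to be $-1/4$ times the weighted adjacency matrix of those edges. This shows that their squared weights sum to at most $8\varepsilon K+2$. Cauchy–Schwarz gives $|\widehat E|\ge(K/3)^2/(8\varepsilon K+2)$. $\square$

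Theorems 2 and 4 determine the worst-case average degree of the learned graph as $M^{1/2+o(1)}$ whenever $M\le K^2$ and $\log M/(\log\log K)^2\to\infty$. For $2K\le M\le K^2$, Theorems 3 and 4 determine its worst-case expectation within a factor $O(\log K)$.

## 6. Conclusion

Maximum likelihood turns non-cooperative estimates into a network with at most about $\sqrt M$ links per agent, whatever the true task graph, and this exponent cannot be lowered. The multitask recursion can therefore run on a learned graph that is both consistent and sparse, even when agents far outnumber features.

The analysis treats the estimates as Gaussian and assumes that (2) is solved from all pairwise distances. Its constants are large and have not been optimized. Whether the factors beyond $\sqrt M$ in (10) can be reduced to $\sqrt{\log K}$ for every graph when $M<2K$ remains open.
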